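# The Blockwise Geometry of Orthogonal Dictionary Learning using L1 Minimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—Orthogonal dictionary learning seeks an orthonormal basis in which the data have the smallest L1 norm. For Bernoulli-Gaussian coefficients in dimension $n$, about $\log n$ samples make the true basis stationary under rotations of any two atoms. We ask how many samples protect it against changes of any $k$ atoms. For every $2\le k\le n$, the answer has order $k\log n/\log k$. When $k\to\infty$ and $k=n^{o(1)}$, there are two sharp thresholds, and neither depends on the fixed sparsity level. The true basis becomes a local minimizer on every block of $k$ atoms at $k\log n/\log k$ samples, and the global minimizer on every block at twice that number. In between, it is beaten by a Householder reflection.**

## I. Introduction

The idea of optimizing an orthogonal matrix by rotating two columns at a time goes back to Jacobi, and Comon [1] used it for independent component analysis. Such a method, like its block variants, can only compare a basis with those obtained by changing a few of its vectors.

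The same restriction appears implicitly in the work of Li, Zhu, Wakin and Tang [2] on $\ell_1$ orthogonal dictionary learning. They verify one inequality for each pair of atoms, using $O(\log n)$ samples. We ask what happens when $k$ atoms may move together. There are $\binom nk$ blocks, and with $L$ samples each fails with probability at least $e^{-O(L)}$. A union bound over blocks therefore needs $L$ of order at least $k\log(n/k)$. We show that the correct order is $k\log n/\log k$, and we find the leading constants.

**Notation** We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_1$ for the entrywise $\ell_1$ norm. The rows of $A,Q,M$ are $a_i,q_i,m_i$, and $\|A\|_{2,1}=\sum_i\|a_i\|$. A *block* is a set $T\subseteq[n]$ of size $k$, and $\mathbb R^T$ is the space of vectors supported on $T$. A matrix is *on $T$* if it vanishes outside $T\times T$. The group $\mathcal O_T$ consists of the orthogonal matrices fixing $e_j$ for all $j\notin T$. Logarithms are natural.

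## II. Problem Formulation

### A. Data model and learning algorithm

We observe $Y=D_\sharp X$, where $D_\sharp\in\mathbb R^{n\times n}$ is orthogonal and $X\in\mathbb R^{n\times L}$ has sparse columns $x_1,\dots,x_L$. The learning problem is

$$\text{minimize }\ \|D^\top Y\|_1\quad\text{subject to }\ D^\top D=I.\tag{1}$$

Substituting $D=D_\sharp Q^\top$ turns the objective into $\|QX\|_1$. Changing only the atoms in $T$ means taking $Q\in\mathcal O_T$. Our question is: *how large must $L$ be for $Q=I$ to be optimal on all the groups $\mathcal O_T$ simultaneously?*

## III. Main Results

*a) KKT conditions:* Let $S=\operatorname{sign}(X)$, with $\operatorname{sign}(0)=0$, and let $M$ be the off-diagonal part of $SX^\top$. For $I\subseteq[n]$, let $Z_I$ be the set of columns in which all rows indexed by $I$ vanish. Define

$$h_I(a)=\sum_{l\in Z_I}|\langle a,x_l\rangle|,\qquad h_i=h_{\{i\}},\qquad \Gamma(A)=\sum_i h_i(a_i).$$

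For skew-symmetric $A$, the right derivative of $\|e^{tA}X\|_1$ at $t=0$ is

$$F(A)=\Gamma(A)+\langle M,A\rangle .$$

The Karush-Kuhn-Tucker (KKT) conditions of (1) ask for a subgradient $\Xi$ of $\|\cdot\|_1$ at $X$ such that $\Xi X^\top$ is symmetric. Since $F(A)=\max_\Xi\langle\Xi X^\top,A\rangle$, the separation theorem shows that they hold exactly when $F\ge0$ on all skew-symmetric matrices.

*b) Blockwise conditions:* We call the ground truth

- *$k$-stationary* if $F(A)\ge0$ for every skew-symmetric $A$ on every block;
- *$k$-locally identifiable* if this inequality is strict for $A\ne0$, so that $I$ is a sharp local minimizer on every $\mathcal O_T$;
- *$k$-globally identifiable* if $\|QX\|_1>\|X\|_1$ for every block $T$ and every $Q\in\mathcal O_T$ that is not a signed permutation.

Both kinds of identifiability imply $k$-stationarity.

### A. Local and global identifiability

**Assumption 1.** *$X=B\odot G$, where the entries of $B$ are $\mathrm{Ber}(\theta)$, those of $G$ are $\mathcal N(0,1)$, and all are independent. The parameter $\theta\in(0,1)$ is fixed.*

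Set
$$L_k=\frac{k\log n}{\log k}.$$

**Theorem 1.** *Under Assumption 1, for each $\varepsilon\in(0,1)$ there is $K=K(\theta,\varepsilon)$ such that, for all $2\le k\le n$, each of the following holds with probability at least $1-1/n$.*

*(a) If $L\ge(1+\varepsilon)L_k+K(k+\log n)$, the ground truth is $k$-locally identifiable.*

*(b) If $L\ge2(1+\varepsilon)L_k+K(k+\log n)$, it is $k$-globally identifiable.*

**Theorem 2.** *Under Assumption 1, for each $\varepsilon\in(0,1)$ there are $k_1,\gamma>0$ depending on $\theta,\varepsilon$, and $c>0$ depending on $\theta$, such that each of the following holds with probability tending to one as $n\to\infty$.*

*(a) If $k_1\le k\le n^\gamma$ and $1\le L\le(1-\varepsilon)L_k$, the ground truth is not $k$-stationary.*

*(b) If $k_1\le k\le n^\gamma$ and $1\le L\le2(1-\varepsilon)L_k$, then $\|QX\|_1<\|X\|_1$ for a Householder reflection $Q$ in some $\mathcal O_T$.*

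*(c) If $2\le k\le n$ and $1\le L\le cL_k$, the ground truth is not $k$-stationary.*

Since $L_k\ge\max(k,\log n)$, all three properties have sample complexity $\Theta(L_k)$ for every $k$. If $k\to\infty$ and $k=n^{o(1)}$, then $k+\log n=o(L_k)$, and the thresholds are

$$L_{\rm local}=(1+o(1))\frac{k\log n}{\log k},\qquad L_{\rm global}=(2+o(1))\frac{k\log n}{\log k}.$$

We do not determine the exact constants for bounded $k$ or for $k$ a fixed power of $n$.

As an application, suppose $D_\sharp$ differs from a known basis in at most $s\le n/2$ atoms at unknown positions. Any two such dictionaries differ in at most $2s$ atoms. By Theorem 1(b), solving (1) over this class recovers $D_\sharp$, up to order and signs, from $O(s\log n/\log 2s)$ samples.

### B. Related work

- Inequality (16) of [2] is exactly 2-stationarity. Theorems 1 and 2 of [2] present it as the KKT conditions, but the proof allows a different subgradient for each pair. The distinction matters: by our Theorem 2(c) with $k=n$, the full KKT conditions fail when $L\le cn$.
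- Gribonval and Schnass [3] prove local identifiability of an entire incoherent basis from $O(n\log n)$ samples; see also [4]. The comparison of $\langle m_i,a\rangle$ with $h_i(a)$ comes from [3]. Wang, Wu and Yu [5] study uniqueness among sharp local minima. Hu and Huang [6] obtain global identifiability from $O(n\log n)$ samples for a volume criterion with $\ell_1$ constraints. For problem (1), our case $k=n$ removes the logarithm. For $k\le n^{0.9}$, we gain a factor of order $\log k$ over a union bound applied to any single-block result.
- Dictionaries consisting of one Householder reflection are studied in [7] under a different coefficient model. Here reflections arise as the obstruction to recovery.
- Our division of vectors into two classes follows the compressible/incompressible method of Rudelson and Vershynin [8]. The greedy construction in Lemma 4 adapts the encoder of Venkataramanan, Sarkar and Tatikonda [9] for sparse regression codes.

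## IV. Proof

The following heuristic explains the constants. Reflecting in a unit vector $u$ spread over $k$ coordinates changes a column $x$ by about $\sqrt k\,|\langle u,x\rangle|$ in $\ell_1$. By choosing the block, one can gain order $k$ on each of roughly $L/k$ columns. This pays off if $|\langle u,x\rangle|\ll k^{-1/2}$ on the other columns. That event has probability about $k^{-L/2}$, and about $n^k$ blocks are available, which gives the threshold $2L_k$. An infinitesimal rotation needs two such vectors, which gives $L_k$.

For Theorem 1, put $d=2$ in part (a) and $d=1$ in part (b). Define

$$\lambda=\log k,\quad \omega=\sqrt{\tfrac{\log n}{L}},\quad \eta=\tfrac{\varepsilon}{20},\quad \tau=k^{-1/2+\eta},$$
$$\mu=\sqrt{2/\pi},\quad c_0=\tfrac14\mu\theta(1-\theta)^2,\quad \zeta=c_0/8 .$$

We choose a small $\delta=\delta(\theta)$, then a large $k_0=k_0(\theta,\varepsilon)$, and finally $K$. Constants $C$ depend only on $\theta$, and not on $\delta$. The symbols $\lesssim$ and $O(\cdot)$ allow dependence on $\theta,\varepsilon,\delta$. For large $K$,

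$$\omega\le\delta,\qquad k\le\delta^2L,\qquad k\omega^2\le\lambda.\tag{2}$$

Below, "with high probability" means outside a few events of probability at most $n^{-10}$ each. Fewer than 100 such events are used in total.

Call $a$ *spread* if $\omega\|a\|_1>\delta\|a\|$. Let $A_{\rm sp}$ be $A$ with its non-spread rows set to zero. If $k<k_0$, then $K\ge k_0/\delta^2$ ensures that no vector supported on a block is spread. If row $i$ and column $i$ of $A$ have the same norm for every $i$, Minkowski's inequality and (2) give

$$\delta\sqrt{k/\lambda}\,\|A_{\rm sp}\|_F\le\Big(\sum_i\|a_i\|_1^2\Big)^{1/2}\le\|A\|_{2,1}.\tag{3}$$

Write $f(a)=\|X^\top a\|_1$. Split the columns into two fixed sets $H_1,H_2$ of size at least $L/3$. A superscript $(p)$ on $h_i$, $\Gamma$ or $M$ means that only the columns in $H_p$ are used.

The proofs rest on four lemmas, which are proved in the Appendix.

**Lemma 1.** *With high probability, $f(e_i)\le L$ and $|M_{ij}|\le C\omega L$ for all $i,j$, and each block $T$ admits a matrix $\Delta$ with $\|\Delta\|_F\le C\sqrt{\lambda L}$ such that the following hold.*

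*(i) If $I\subseteq T$, $|I|\le2$, and $a\in\mathbb R^{T\setminus I}$ is not spread, then $h_I(a)\ge c_0L\|a\|/2$.*

*(ii) If $i\in T$, $a\in\mathbb R^{T\setminus\{i\}}$ and $p\in\{1,2\}$, then*
$$h_i^{(p)}(a)\ge c_0L\|a\|/2-\sqrt L\|\Delta^\top a\|.$$

*(iii) If $i\in T$ and $q\in\mathbb R^T$ is a unit vector with $\|q\|_\infty^2\le1-\zeta^2$, then*
$$f(q)-f(e_i)\ge c_0\zeta^2L/4-\sqrt L\|\Delta^\top q\|.$$
*The last term can be omitted if $q-q(i)e_i$ is not spread.*

**Lemma 2.** *With high probability, every zero-diagonal matrix $A$ on a block satisfies*
$$|\langle M,A\rangle|\le\tfrac14\Gamma(A)+\lambda^3L\|A_{\rm sp}\|_F .$$

Call a set $I\subseteq T$ of size $d$ *degenerate in $T$* if $h_I(a)\le\tau L\|a\|$ on some $d$-dimensional subspace of $\mathbb R^{T\setminus I}$.

**Lemma 3.** *There is $R=R(\theta,\varepsilon)$ such that, for $k\ge k_0$, with high probability every block contains a set $E$ of at most $2R$ indices that meets all its degenerate sets.*

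The last lemma is used only for Theorem 2.

**Lemma 4.** *For $\varepsilon\in(0,1)$ there are $b,m_0>0$, depending on $\theta,\varepsilon$, with the following property. Suppose $m_0\le m\le n^{\varepsilon/12}$ and $1\le L\le2(1-\varepsilon)L_m$. Let $J$ consist of the first $\min(L,\lfloor b\log n\rfloor)$ columns, and let $\mathcal I$ be $[1,1.01]$ or $[3,4]$. With probability tending to one, a prescribed set of $\lfloor n/2\rfloor$ rows supports a vector $u\ge0$ with $m$ nonzero entries such that*

- *one entry of $u$ equals $1$, $\|u\|^2\le2$, and $\|u\|_1\ge100$;*
- *$X_{il}\in\mathcal I$ whenever $u_i>0$ and $l\in J$;*
- *$\sum_{l\notin J}|\langle u,x_l\rangle|\le|J|\,\|u\|_1/100$.*

### A. Proof of Theorem 1

**Part (a).** Let $A\ne0$ be skew-symmetric on a block. If $k<k_0$, then $A_{\rm sp}=0$, and Lemmas 1(i) and 2 give $F(A)>0$.

Assume $k\ge k_0$ and normalize $\|A\|_{2,1}=\sqrt k$. By (3), $\|A_{\rm sp}\|_F\lesssim\sqrt\lambda$. Put $\rho=\lambda^{-2}$ and $\kappa=\rho\tau L/5$. Call row $i$ *weak* if $h_i(a_i)<\kappa\|a_i\|$. Weak rows are spread by Lemma 1(i).

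We claim that the norms of the non-weak rows sum to at least $\rho\sqrt k$. Given this claim, Lemma 2 finishes the proof:

$$F(A)\ge\tfrac34\kappa\rho\sqrt k-O(\lambda^{7/2}L)=L\Big(\tfrac3{20}k^\eta\lambda^{-4}-O(\lambda^{7/2})\Big)>0.$$

Suppose the claim fails. The norms of any $r$ weak rows sum to $O(\sqrt{r\lambda})$, so there is a weak row $j$ outside the set $E$ of Lemma 3. Let $v=a_j/\|a_j\|$ and

$$W=\{i\notin E\cup\{j\}:\ i\text{ is weak and }|v_i|\le\rho\}.$$

At most $2R+1+\rho^{-2}$ weak rows lie outside $W$. Hence

$$\sum_{i\notin W}\|a_i\|\le2\rho\sqrt k,\qquad\sum_{i\in W}\|a_i\|^2\ge\tfrac14.\tag{4}$$

Fix $i\in W$. Obtain $v'$ and $a'$ from $v$ and $a_i/\|a_i\|$ by setting coordinates $i,j$ to zero. Then $\|v'\|\ge1/2$, and $h_{\{i,j\}}$ is at most $\kappa$ at both $v'$ and $a'$. Write $a'=tv'+w$ with $w\perp v'$. We have $|t|\le2$, so $h_{\{i,j\}}(w)\le3\kappa$.

If $\|w\|\ge\rho$, then $h_{\{i,j\}}\le2\kappa+3\kappa/\rho\le\tau L$ on the unit vectors of $\operatorname{span}(v',w)$. The pair $\{i,j\}$ would then be degenerate and disjoint from $E$, which is impossible. Thus $\|w\|<\rho$. On the coordinates in $W$, the vector $a_i/\|a_i\|$ is therefore within $3\rho$ of $tv$.

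It follows that the principal submatrix $A_{WW}$ is within Frobenius distance $3\rho\|A_{\rm sp}\|_F$ of a matrix of rank at most one. The nonzero singular values of a skew-symmetric matrix occur in pairs, so this distance is at least $\|A_{WW}\|_F/\sqrt2$. Hence $\|A_{WW}\|_F\lesssim\rho\sqrt\lambda$. The rows in $W$ are spread, so (4) and Minkowski's inequality give

$$\frac\delta2\sqrt{\frac k\lambda}\le\Big(\sum_{i\in W}\|a_i\|_1^2\Big)^{1/2}\le\sqrt k\,\|A_{WW}\|_F+2\rho\sqrt k\lesssim\frac{\sqrt k}{\lambda^{3/2}}.$$

This is false for large $k_0$, which proves the claim.

**Part (b).** Let $Q\in\mathcal O_T$ be any matrix other than a signed permutation. Call row $i\in T$ *near* if $\|q_i\|_\infty^2>1-\zeta^2$, and *far* otherwise. The largest entries of the near rows lie in distinct columns. Permuting rows and changing their signs preserves $\|QX\|_1$, so we may assume these entries are diagonal and positive.

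Let $A\ne0$ be the off-diagonal part of $Q$. Then $\|A\|\le2$. Row $i$ and column $i$ of $A$ both have squared norm $1-Q_{ii}^2$, so (3) applies. Near rows have $\|a_i\|<\zeta$, and far rows have $\zeta\le\|a_i\|\le1$.

For a near row, convexity of the absolute value and $1-Q_{ii}\le\|a_i\|^2$ give

$$f(q_i)-f(e_i)\ge h_i(a_i)+\langle m_i,a_i\rangle-L\|a_i\|^2 .$$

By Lemma 1(ii) and the choice of $\zeta$,

$$L\|a_i\|^2\le\tfrac14h_i(a_i)+\tfrac2{c_0}\sqrt L\,\|a_i\|\,\|\Delta^\top a_i\|.$$

For a far row, Lemma 1(iii) gives

$$f(q_i)-f(e_i)\ge\tfrac14c_0\zeta^2L\|a_i\|-\zeta^{-1}\sqrt L\,\|a_i\|\,\|\Delta^\top q_i\|.$$

By Lemma 1(i) and (iii), the terms containing $\Delta$ are needed only when $a_i$ is spread. By Cauchy-Schwarz, their sum is

$$\lesssim\sqrt L\,\|A_{\rm sp}\|_F(\|A\Delta\|_F+\|Q\Delta\|_F)\lesssim\sqrt\lambda\,L\|A_{\rm sp}\|_F.$$

Summing over $i\in T$ and applying Lemma 2 to the near rows of $A$, we obtain

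$$\|QX\|_1-\|X\|_1\ge\frac12\sum_{\rm near}h_i(a_i)+\frac{c_0\zeta^2L}4\sum_{\rm far}\|a_i\|-2\lambda^3L\|A_{\rm sp}\|_F.\tag{5}$$

If $k<k_0$, then $A_{\rm sp}=0$ and the right side is positive by Lemma 1(i).

If $k\ge k_0$, then $\tau\le c_0\zeta^2/2$. Every row with $h_i(a_i)<\tau L\|a_i\|$ is spread and belongs to $E$, so the norms of these rows sum to at most $\sqrt{2R}\|A_{\rm sp}\|_F$. Using (3), the right side of (5) is at least

$$\frac{\tau L}2\|A\|_{2,1}-3\lambda^3L\|A_{\rm sp}\|_F\ge\frac{L\|A\|_{2,1}}{\sqrt k}\Big(\frac{k^\eta}2-\frac{3\lambda^{7/2}}\delta\Big)>0.\qquad\square$$

### B. Proof of Theorem 2

**Part (a).** Let $m=\lfloor k/2\rfloor$. For large $k_1$ we have $L\le2(1-\varepsilon/2)L_m$. Apply Lemma 4 with $\varepsilon/2$ to two disjoint sets of rows, obtaining $u$ for $\mathcal I=[1,1.01]$ and $v$ for $\mathcal I=[3,4]$. Rescale so that $\|u\|_1=\|v\|_1=1$, and set $A=vu^\top-uv^\top$.

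Each column $l\in J$ contributes $\langle u,x_l\rangle-\langle v,x_l\rangle\le-1$ to $F(A)$. Any other column contributes at most $|\langle u,x_l\rangle|+|\langle v,x_l\rangle|$. Hence $F(A)\le-|J|+|J|/50<0$.

**Part (b).** Apply Lemma 4 with $m=k$ and $\mathcal I=[1,1.01]$. Put $U=\|u\|_1$ and $Q=I-2uu^\top/\|u\|^2$. Let $x$ be a column in $J$, restricted to the support of $u$. Its image is $x'=x-tu$ with $U\le t\le2.02U$. Since $\|x'\|=\|x\|$,

$$2(\|x\|_1-\|x'\|_1)=\sum_i\big[(|x'(i)|-1)^2-(x(i)-1)^2\big].$$

The term with $u_i=1$ is at least $0.9U^2$. By convexity, every other term is at least
$$2(x(i)-1)(|x'(i)|-x(i))\ge-0.02\,tu_i.$$
So the $\ell_1$ norm of each column in $J$ drops by at least $0.4U^2$. The total increase on the other columns is at most $2U\sum_{l\notin J}|\langle u,x_l\rangle|\le|J|U^2/50$.

**Part (c).** Part (a) with $\varepsilon=1/2$ covers $k_1\le k\le n^\gamma$.

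If $k<k_1$, a small $c$ ensures $(1-\theta)^L\ge n^{-1/2}$. With probability tending to one, two rows $i,j$ are then supported exactly on the first column. The values $F(\pm(e_ie_j^\top-e_je_i^\top))$ are opposite and have modulus $\big||X_{i1}|-|X_{j1}|\big|>0$ almost surely.

If $k>n^\gamma$, put $k'=\lfloor\theta k/2\rfloor$. A small $c$ ensures $L\le k'/2$. Restrict $X$ to the first $k'$ rows in the support of its first column; these exist with probability tending to one. Let $x$ be the restricted first column, $\sigma$ its sign vector, and $V$ the span of the other restricted columns.

The space $V$ contains at most $2^{\dim V}$ sign vectors, because some $\dim V$ coordinates determine its elements. As $\sigma$ is uniform and independent of $V$, we get $\mathbb P(\sigma\in V)\le2^{-k'/2}$. Given $\sigma$ and $V$, the vector $x$ has a density, so almost surely $x\notin V+\mathbb R\sigma$. Outside these exceptional events, $\sigma\notin V+\mathbb Rx$.

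Choose $u\perp V+\mathbb Rx$ with $\langle u,\sigma\rangle=-1$, and $v\perp V$ with $\langle v,x\rangle=1$. For $A=uv^\top-vu^\top$ we have $AX=ue_1^\top$, so $F(A)=-1$. $\square$

## Appendix

### A. Technical Tools

We use the Hoeffding and Bernstein inequalities and the following standard facts [10], [11].

- A subset of the unit ball of an $r$-dimensional normed space has a $t$-net of size at most $(1+2/t)^r$.
- For a standard Gaussian vector, a 1-Lipschitz function exceeds its mean by $t$ with probability at most $e^{-t^2/2}$. The same bound holds for the probability of being farther than $t$ from a set of measure at least $1/2$.
- For independent integrable vectors $y_l$, a compact set $\mathcal K$, and independent signs $\epsilon_l$, symmetrization and contraction give
$$\mathbb E\sup_{a\in\mathcal K}\sum_l\big(\mathbb E|\langle a,y_l\rangle|-|\langle a,y_l\rangle|\big)\le2\,\mathbb E\sup_{a\in\mathcal K}\Big\langle a,\sum_l\epsilon_ly_l\Big\rangle.\tag{6}$$

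We also need a Hanson-Wright type bound, obtained by the usual decoupling argument [11].

**Lemma 5.** *For a fixed zero-diagonal $A$, $p\in\{1,2\}$ and $s>0$,*
$$\mathbb P\Big(|\langle M^{(p)},A\rangle|>C\big(\sqrt{Ls}\,\|A\|_F+s\|A\|\big)\Big)\le2e^{-s}.$$

*Proof.* Let $\hat A$ be the restriction of $A$ to $P\times P^c$ for a uniformly random $P\subseteq[n]$, so that $A=4\mathbb E\hat A$. For a column $x$, the entries of $x$ and of $\operatorname{sign}(x)$ have moment generating functions at most $e^{t^2/2}$. Let $g$ be a standard Gaussian vector. Jensen's inequality and the independence of the coordinates in $P$ and $P^c$ give

$$\mathbb Ee^{t\operatorname{sign}(x)^\top Ax}\le\mathbb Ee^{8t^2\|\hat Ax\|^2}=\mathbb Ee^{4tg^\top\hat Ax}\le\mathbb Ee^{8t^2\|\hat A^\top g\|^2}\le e^{16t^2\|A\|_F^2}$$

whenever $32t^2\|A\|^2\le1$. Multiply over the columns and apply Markov's inequality. $\square$

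### B. Proof of Lemma 1

Let $\Omega_j$ be the support of row $j$. Consider the column sets $Z=Z_I$ with $|I|\le2$, including $Z_\emptyset=[L]$, and $Z=Z_I\cap H_p$ with $|I|=1$. Since $L\ge K\log n$, scalar concentration gives, with high probability,

$$\big||\Omega_j|-\theta L\big|\le\delta L,\qquad|f(e_j)-\mu\theta L|\le\delta L,\qquad|M_{ij}|\le C\omega L,$$

and $\mu|Z\cap\Omega_j|\ge c_0L$ for all these $Z$ and all $j\notin I$. In particular $f(e_j)\le L$.

**Conditional means.** Write $\phi_Z(a)=\sum_{l\in Z}|\langle a,x_l\rangle|$ and $\bar\phi_Z(a)=\mathbb E[\phi_Z(a)\mid B]$. For a unit vector $a$, put $t_l=\sum_ja(j)^2B_{jl}\in[0,1]$. Then $\bar\phi_Z(a)=\mu\sum_{l\in Z}\sqrt{t_l}$. From $\sqrt t\ge t$ we get

$$\bar\phi_Z(a)\ge c_0L\|a\|\quad\text{if }a\text{ vanishes on }I.\tag{7}$$

Also $\sqrt t\ge t+t(1-t)/2$ on $[0,1]$, and
$$\sum_{l=1}^Lt_l(1-t_l)=\sum_{j\ne j'}a(j)^2a(j')^2\,|\Omega_j\cap Z_{\{j'\}}|.$$
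Hence every unit vector $a$ satisfies

$$\bar\phi_{[L]}(a)\ge f(e_i)-2\delta L+\tfrac12c_0L(1-\|a\|_\infty^2).\tag{8}$$

**Deviations.** Condition on $B$. For $\mathcal K$ inside the Euclidean unit ball, $\sup_{\mathcal K}(\bar\phi_Z-\phi_Z)$ is $\sqrt L$-Lipschitz in $G$. We bound its mean by (6), where $\sum_{l\in Z}\epsilon_lx_l$ has independent centered Gaussian coordinates of variance at most $L$. Taking $\mathcal K$ to be the $\ell_1$ ball gives, with high probability,

$$\phi_Z(a)\ge\bar\phi_Z(a)-C\omega L\|a\|_1\quad\text{for all }Z\text{ and }a.\tag{9}$$

If $\mathcal K$ is the unit ball of $\mathbb R^T$, the mean is at most $2\sqrt{kL}\le2\delta L$. So the set of Gaussian matrices for which the supremum is at most $C\delta L$ for every $Z$ has measure at least $1/2$. Except with probability $n^{-k-10}$, some $G'$ in this set satisfies
$$\|G-G'\|_F\le C\sqrt{k\log n}\le C\sqrt{\lambda L}.$$
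With high probability this holds for every block. Setting $\Delta=B\odot(G-G')$ gives

$$\phi_Z(a)\ge\bar\phi_Z(a)-C\delta L\|a\|-\sqrt L\|\Delta^\top a\|\quad\text{for all }Z\text{ and }a\in\mathbb R^T.\tag{10}$$

**Putting together.** For small $\delta$, (7) and (9) give (i), (7) and (10) give (ii), and (8) and (10) give (iii). If $q-q(i)e_i$ is not spread, then $\omega\|q\|_1\le2\delta$, and we use (9) in place of (10). $\square$

### C. Proof of Lemma 2

By Lemma 1, a non-spread row satisfies $|\langle m_i,a_i\rangle|\le C\delta L\|a_i\|\le h_i(a_i)/4$. It therefore suffices to show, for $k\ge k_0$ and every zero-diagonal $A$ on a block, that

$$|\langle M^{(1)},A\rangle|\le\tfrac14\Gamma^{(2)}(A)+O(\lambda^2L)\|A\|_F.\tag{11}$$

Indeed, we can add the same bound with $H_1,H_2$ exchanged and apply the sum to $A_{\rm sp}$.

**A bound for all matrices.** Let $r=\lceil\lambda/\delta^2\rceil\le k$, and let $M_T$ be the $T\times T$ submatrix of $M^{(1)}$. The sum of its $r$ largest singular values is the supremum of $\langle M_T,UV^\top\rangle$ over $k\times r$ matrices with $\|U\|,\|V\|\le1$. Passing to $1/4$-nets, each of size at most $9^{kr}$, loses at most a factor of two.

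The off-diagonal part of $UV^\top$ has operator norm at most 2 and Frobenius norm at most $\sqrt r$. Apply Lemma 5 with $s=C(kr+k\log n)\le C\delta^2rL$. With high probability, the singular value sum is at most $C\delta rL$ for every block. Thus $M_T$ is the sum of a matrix of operator norm at most $C\delta L$ and one of Frobenius norm at most $C\delta rL$. Every $N$ on $T$ therefore satisfies

$$|\langle M^{(1)},N\rangle|\le C\delta L\|N\|_{2,1}+O(\lambda L)\|N\|_F.\tag{12}$$

**Small approximating sets.** On the event of Lemma 1, fix $T$ and $i\in T$, and write $h=h_i^{(2)}$. Let $\Pi$ project onto the left singular vectors of $\Delta$ with singular values above $c_0\sqrt L/4$. Its rank is at most $C\lambda$, and Lemma 1(ii) gives

$$h(a)\ge\tfrac14c_0L\|a\|-C\sqrt\lambda\,L\|\Pi a\|\qquad(a\in\mathbb R^{T\setminus\{i\}}).$$

Cover the unit sphere of $\mathbb R^{T\setminus\{i\}}$ by at most $e^{C\lambda^2}$ closed subsets whose images under $\Pi$ have diameter at most $k^{-2}$. Let $\mathcal N_{T,i}$ contain one minimizer of $h$ from each subset. If $a'$ is the minimizer in a subset containing $a$, then $h(a-a')\le2h(a)$. So every unit vector $a$ has some $a'\in\mathcal N_{T,i}$ with

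$$\|a-a'\|\le\frac{8\,h_i^{(2)}(a)}{c_0L}+\frac1k.\tag{13}$$

The existence of sets of at most $e^{C\lambda^2}$ unit vectors satisfying (13) is a property of the columns in $H_2$ alone. Condition on those columns and, when such sets exist, fix a choice of them. This choice is independent of $M^{(1)}$.

Each selection of $T$ and of $a_i'\in\mathcal N_{T,i}$, $i\in T$, defines a $k$-dimensional space of zero-diagonal matrices $A'=\sum_it_ie_ia_i'^\top$. Take a $1/2$-net of the Frobenius unit sphere of each space, and apply Lemma 5 with $s=C(k\lambda^2+k\log n)\le C\lambda^2L$. With high probability, all these matrices satisfy

$$|\langle M^{(1)},A'\rangle|\le C\lambda^2L\|A'\|_F.\tag{14}$$

**Putting together.** Given $A$, form $A'$ by replacing the direction of each nonzero row by its approximation in (13), keeping its length. Then $\|A'\|_F=\|A\|_F$ and

$$\|A-A'\|_{2,1}\le\frac{8\,\Gamma^{(2)}(A)}{c_0L}+\|A\|_F .$$

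Applying (12) to $A-A'$ and (14) to $A'$ gives (11) for small $\delta$. $\square$

### D. Proof of Lemma 3

Choose $R$ with $(1-(1-\theta)^2)^R\le\eta/2$. By Hoeffding's inequality, with high probability every family of disjoint $d$-element sets $I_1,\dots,I_R\subseteq[n]$ satisfies

$$|Z_{I_1}\cup\dots\cup Z_{I_R}|\ge(1-\eta)L.\tag{15}$$

We show that no block contains $R$ disjoint degenerate sets. The union of a maximal disjoint family of degenerate sets then serves as $E$.

**Discretization.** On the event of Lemma 1, suppose $I_1,\dots,I_R$ are disjoint and degenerate in $T$. Since $\tau<c_0/2$, all nonzero vectors in the corresponding subspaces are spread. Approximate an orthonormal basis of the $t$th subspace by an element $U_t$ of a fixed $k^{-2}$-net, in operator norm, of the orthonormal $d$-frames in $\mathbb R^{T\setminus I_t}$. This net has at most $k^{6k}$ elements. Using $h_I(a)\le L\|a\|_1$ to control the error, we get

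$$\|U_tz\|_1\ge\tfrac\delta2\sqrt{k/\lambda}\,\|z\|\quad\text{for all }z\in\mathbb R^d,\tag{16}$$

$$\sum_{l\in Z_{I_t}}\|U_t^\top x_l\|\le4\tau L.\tag{17}$$

Now fix $T$, the sets $I_t$, and frames satisfying (16). Condition on the rows in $I_*=\bigcup_tI_t$, and assume they satisfy (15). We bound the probability that (17) holds for all $t$.

**One column.** Let $u_j\in\mathbb R^d$ be the rows of $U_t$, and put $P=\{j\in T\setminus I_*:\|u_j\|\le k^{-1/4}\}$. At most $2\sqrt k+2R$ indices of $T$ lie outside $P$. They contribute at most $(2\sqrt k+2R)^{1/2}\|z\|$ to the left side of (16). By Cauchy-Schwarz on the remaining indices,

$$\sum_{j\in P}u_ju_j^\top\succeq\frac{\delta^2}{16\lambda}I.$$

Since $\sum_{j\in P}\|u_j\|^4\le2k^{-1/2}$, Hoeffding's inequality applied to each entry shows that
$$\sum_{j\in P}B_{jl}u_ju_j^\top\succeq\frac{\theta\delta^2}{32\lambda}I$$
except with probability $k^{-2}$. Given such a support, $U_t^\top x_l$ is a shifted Gaussian vector with density $O(\lambda^{d/2})$. For large $k_0$, therefore,

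$$\mathbb P\big(\|U_t^\top x_l\|\le4R\tau/\eta\big)\le\tfrac14k^{-d(1/2-2\eta)}.\tag{18}$$

**All columns.** Assign each column $l$ of the union in (15) to the first $t$ with $l\in Z_{I_t}$. If (17) holds for all $t$, then at most $\eta L$ assigned columns violate the event in (18). So at least $(1-2\eta)L$ satisfy it. The columns are conditionally independent, so this has probability at most

$$2^L\Big(\tfrac14k^{-d(1/2-2\eta)}\Big)^{(1-2\eta)L}\le k^{-\frac d2(1-6\eta)L}\le n^{-k}\,k^{-K(k+\log n)/4}.$$

The last step uses $L\ge\frac2d(1+\varepsilon)L_k+K(k+\log n)$ and $(1-6\eta)(1+\varepsilon)\ge1$. There are at most $n^kk^{2R+6kR}$ choices of the block, the sets and the frames. For large $K$ the total probability is at most $n^{-10}$. $\square$

### E. Proof of Lemma 4

Choose $b$ so small that, for either interval $\mathcal I$, a row has all its entries on $J$ in $\mathcal I$ with probability at least $n^{-\varepsilon/12}$. Append independent columns until exactly $L'=\lfloor2(1-\varepsilon)L_m\rfloor$ columns lie outside $J$. This can only increase the sum to be bounded. Set

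$$s=\frac\varepsilon{20},\quad\nu^2=(1+s)\theta L',\quad\alpha^2=\Big(1+\frac\varepsilon2\Big)\frac{\log m}m,\quad\beta^2=1-\alpha^2 .$$

Write $y\in\mathbb R^{L'}$ for the part of a row outside $J$. For large $m_0$, Bernstein's inequality shows that all rows satisfy $\|y\|\le\nu$ with probability tending to one.

**One step.** Fix a unit vector $w$. Given the support of $y$, the variable $\langle y,w\rangle$ is centered Gaussian. Its variance lies in $[0,1]$ and has mean $\theta$, so it is at least $(1-s)\theta$ with probability at least $s\theta$. Moreover,

$$\frac{\alpha^2\nu^2}{2(1-s)\theta}\le\Big(1+\frac\varepsilon2\Big)(1-\varepsilon)\frac{1+s}{1-s}\log n\le\Big(1-\frac\varepsilon3\Big)\log n .$$

The Gaussian tail lower bound gives $\mathbb P(\langle y,w\rangle\le-\alpha\nu)\ge n^{-1+\varepsilon/4}$ for large $n$. By independence, a row satisfies both this inequality and the requirement on $J$ with probability at least $n^{-1+\varepsilon/6}$.

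**Greedy selection.** Divide the prescribed rows into $m$ groups of size at least $n/(4m)$. From each group in turn, select a row that meets the requirement on $J$, and let $y_j$ be the part outside $J$ of the $j$th selection. Start with $z_1=y_1$. At step $j+1$, require also that $\langle y_{j+1},z_j\rangle\le-\alpha\nu\|z_j\|$, and put

$$z_{j+1}=z_j+\alpha\beta^{j-1}y_{j+1}.$$

Each group is independent of the earlier ones. All selections therefore succeed except with probability $m\exp(-n^{\varepsilon/12}/4)$.

We claim that $\|z_j\|\le\nu\beta^{j-1}$ for every $j$. This holds for $j=1$. If $\|z_j\|=t\nu\beta^{j-1}$ with $t\in[0,1]$, then

$$\|z_{j+1}\|^2\le\nu^2\beta^{2j-2}(t^2-2\alpha^2t+\alpha^2)\le\nu^2\beta^{2j},$$

by convexity in $t$ and $\alpha^2\le1/2$.

**Putting together.** Let $u$ have entries $1,\alpha,\alpha\beta,\dots,\alpha\beta^{m-2}$ on the selected rows. Then $\|u\|^2\le2$. Since $1-\beta\le\alpha^2$ and $\beta^{m-1}\le2m^{-1/2-\varepsilon/4}$, we have $\|u\|_1\ge1/(2\alpha)\ge100$ for large $m_0$. Finally,

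$$\frac{\|z_m\|_1}{\|u\|_1}\le2\alpha\sqrt{L'}\,\nu\beta^{m-1}\le15\,m^{-\varepsilon/4}\log n\le\frac{\lfloor b\log n\rfloor}{100}.$$

This is the required bound when $|J|=\lfloor b\log n\rfloor$. Otherwise $J$ contains all the original columns, and the sum in the lemma is empty. $\square$
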